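# POLICIES OPTIMAL FOR EVERY MONOTONE PAYOFF IN A BROWNIAN DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper concerns decision processes in which everything is observed but only a part is recorded. We ask when the best way of recording is independent of the payoff function.

The basic example is due to Brown [1]. Pairs of variables are drawn from a symmetric exponential family with a symmetric prior, and before each draw one member of the pair is chosen for recording. Brown proved that choosing the coordinate with the larger past sum maximizes the expectation of every nondecreasing function of the recorded total. He conjectured the same for $m$ coordinates, and treated linear payoffs and 0-1 variables. How far the phenomenon extends, and whether it requires symmetry, were left open.

We answer these two questions for the normal process in continuous time. A Brownian motion $X$ in $\mathbb R^d$ with unknown drift is observed. At each instant the experimenter chooses a vector $\xi_t$ from a compact set $A$, and he records $R_t=\int_0^t\xi\cdot dX$. Brown's problem corresponds to the set of coordinate vectors.

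Theorem 1 assumes that $A$ and the prior have a *polar* symmetry, defined in §2. Examples are the choice of $k$ coordinates out of $m$, of a ranking, of a direction, of a $k$-dimensional principal subspace, and of a rotation, each with an invariant prior. The theorem says that the total $R^*$ recorded by following the leader can be coupled with the total $R$ of any other policy so that $R^*_t-R_t$ is *nondecreasing in $t$*. Thus one policy is best for terminal payoffs, first passage, ruin and drawdown.

Theorem 2 is the converse. Let $A$ be any compact spanning set, with no smoothness or symmetry assumed. Let the prior have all exponential moments and, near the origin, a density which is continuous and positive at the origin. Suppose that for each horizon some policy is optimal for all nondecreasing terminal payoffs. Then $A$ has a polar symmetry, and so does the prior up to an exponential tilt. In particular a finite $A$ must be an orbit of a finite reflection group, and in Brown's case the prior must be a tilt of an exchangeable one. A transitive group of symmetries of $A$ turns out to be neither sufficient nor necessary.

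We do not decide Brown's conjecture in its exact discrete form. For normal observations in discrete time we obtain an approximate form of it (Corollary 3).

The closest earlier result is Brown's. His 0-1 case suggests, by a diffusion limit, the part of Theorem 1 which concerns coordinate vectors and terminal payoffs. Exact optimality of following the leader among finitely many experts, for criteria based on expected totals, is proved in [8], [9]. For the two-armed bandit of Feldman [5], where the unchosen variable is hidden, stochastic optimality is studied in [3]. The ordering used in §3 is that of Eaton and Perlman [4]. Polar representations have a different characterization, by convex hulls of orbits, in [7]; there a group is given in advance.

The proof of Theorem 1 rests on the fact that the ordered observations form a reflected diffusion which preserves majorization. The proof of Theorem 2 extracts from exponential payoffs an algebra of polynomials whose level sets are isoparametric. The idea of obtaining a foliation from an algebra closed under products of gradients is taken from Mendes and Radeschi [11].

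## 2. Formal description of the process and its symmetries.

Let $X_t=\theta t+Z_t$, where $Z$ is a standard Brownian motion in $\mathbb R^d$ and $\theta$ is independent of $Z$ with distribution $G$. Let $A\subset\mathbb R^d$ be compact. A *policy* is an $A$-valued process $\xi$, progressively measurable with respect to $X$ and an independent randomizing variable. Its *recorded total* is

$$R_t=\int_0^t\xi_u\cdot dX_u .$$

Put $\phi(x)=\max_{a\in A}a\cdot x$. A point of $A$ attaining this maximum is called a *maximizer at $x$*. For almost every $x$ it is unique and equals $\nabla\phi(x)$.

Write $P_tf(x)=Ef(x+Z_t)$, and define

$$e_\theta(t,x)=\exp(\theta\cdot x-\tfrac12t|\theta|^2),\qquad L_t(x)=\int e_\theta(t,x)\,dG(\theta).\tag{2.1}$$

For $t>0$ the function $L$ is convex in $x$, is analytic in $(t,x)$, and satisfies $\partial_tL=-\frac12\Delta L$. Let $Q$ be the law under which $X$ has no drift. Up to time $T$ the true law has density $L_T(X_T)$ with respect to $Q$.

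To describe the symmetries, let $M$ be a compact connected submanifold of a sphere about the origin; a single point is allowed. It is *isoparametric* if its normal bundle in $\mathbb R^d$ is flat and its principal curvatures along parallel normal fields are constant. Let $\Sigma$ be its normal space at a point $z_0$. We use the following results of Terng [15], [13, Chap. 6].

(I) Parallel transport defines isometries $\tau_z$ of $\Sigma$ onto the normal spaces at the points $z\in M$. The *leaves* $M_y=\{\tau_zy:z\in M\}$, $y\in\Sigma$, partition $\mathbb R^d$. There is a finite reflection group $W_0$ on $\Sigma$ with $M_y\cap\Sigma=W_0y$.

(II) The derivative of $z\mapsto\tau_zy$ is an endomorphism $\Lambda_y(z)$ of the tangent space of $M$ at $z$. Its absolute determinant is a constant multiple of the $W_0$-invariant function

$$J(y)=\prod_\alpha|\alpha\cdot y|^{m_\alpha}.$$

Here there is one unit normal $\alpha$ for each mirror of $W_0$, and the $m_\alpha$ are positive integers.

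A *polar system* consists of such an $M$ and a finite reflection group $W\supset W_0$ on $\Sigma$ which preserves $J$. We put $m_\alpha=0$ for the additional mirrors. Fix a closed chamber $C=\{y:\alpha_j\cdot y\ge0\text{ for all }j\}$ of $W$, the $\alpha_j$ being the simple roots. Define $\rho:\mathbb R^d\to C$ by letting $\rho(\tau_zy)$ be the point of $Wy$ in $C$. A function of $\rho(x)$ is called *symmetric*.

The principal examples are these.

* $M$ is a point and $W$ is any finite reflection group on $\mathbb R^d$. For the permutation group, $\rho(x)$ is the vector of order statistics.
* $M$ is the unit sphere and $\rho(x)$ is the length of $x$.
* $x$ is a real symmetric matrix and $\rho(x)$ lists its eigenvalues. The projections of rank $k$ form a level set.
* $x$ is a square matrix and $\rho(x)$ lists its singular values, the last with the sign of $\det x$. The rotations form a level set.
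* $M$ is one of the isoparametric hypersurfaces of spheres in [6] on which no orthogonal group acts transitively.

A *frame* is a map $\iota=\tau_z\gamma$ with $\gamma\in W$. It satisfies $\rho(\iota y)=y$ on $C$. Every $x$ has a frame with $x=\iota\rho(x)$, which we call a frame at $x$. Moreover

$$x\cdot x'\le\rho(x)\cdot\rho(x').\tag{2.2}$$

To see this, write $x'=\tau_{z'}y$. By continuity we may suppose $J(y)\ne0$. At a point $z$ maximizing $x\cdot\tau_zy$, (II) gives $x=\tau_zy'$ for some $y'\in\Sigma$. So $x\cdot x'\le y'\cdot y$, and the rearrangement inequality for reflection groups [4] gives (2.2).

It follows that $\rho$ is 1-Lipschitz. It also follows that for $\omega\in C$ the function $\omega\cdot\rho$ is the support function of $\rho^{-1}(\omega)$, with subgradient $\iota\omega$ at $x$ for any frame $\iota$ at $x$.

Call $x$ *regular* if $\rho(x)$ is interior to $C$. Almost every point is regular. Near such a point $(z,y)$ are coordinates, the two blocks are orthogonal, and the volume element is proportional to $J(y)$. Hence

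$$\nabla(f\circ\rho)=\iota\,\nabla f(\rho),\qquad \tfrac12\Delta(f\circ\rho)=(\tfrac12\Delta f+b\cdot\nabla f)(\rho),\tag{2.3}$$

where

$$b(y)=\tfrac12\nabla\log J(y)=\tfrac12\sum_{\alpha>0}\frac{m_\alpha\,\alpha}{\alpha\cdot y}.$$

Theorem 1 requires the following two assumptions, for one and the same polar system.

ASSUMPTION 1. $A=\rho^{-1}(a_0)$ for some nonzero $a_0\in C$.

ASSUMPTION 2. There is a vector $s_0$ such that $L_t(\cdot-s_0)$ is symmetric for all $t>0$.

It is enough that Assumption 2 hold for one $t$, since $L$ is analytic in $t$ and $\Delta$ preserves smooth symmetric functions by (2.3). If the level sets of $\rho$ are the orbits of an orthogonal group, the assumption says that $e^{-s_0\cdot\theta}dG(\theta)$ is invariant under that group.

The *leader policy* $\xi^*$ chooses a maximizer at $S_t=X_t+s_0$. Its recorded total is denoted by $R^*$.

The last assumption is used only in Theorem 2.

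ASSUMPTION 3. $A$ spans $\mathbb R^d$, and $\int e^{k|\theta|}dG<\infty$ for all $k$. In some neighborhood of the origin $G$ has a density, which is continuous and positive at the origin.

Some such condition is needed for a converse: if $\theta$ is known, a constant policy is optimal for any compact set of unit vectors.

## 3. Statement and proof of the dominance theorem.

THEOREM 1. *Suppose Assumptions 1 and 2 hold. For every policy, the processes $R$ and $R^*$ can be realized on one probability space so that $R^*_t-R_t$ is nondecreasing on $[0,\infty)$. In particular the leader policy maximizes $Ew(R_T)$ for every $T$ and every bounded nondecreasing $w$.*

We may take $|a_0|=1$. We first find an equation for the ordered observations.

LEMMA 1. *Let $S$ be a standard Brownian motion with any starting point, and let $Y=\rho(S)$. There is a standard Brownian motion $B$ in $\Sigma$ such that*

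$$Y_t=Y_0+B_t+\int_0^tb(Y_u)\,du+\sum_j\ell^j_t\,\alpha_j .\tag{3.1}$$

*Here $Y_t$ is interior to $C$ for almost all $t$, and $\ell^j$ is continuous, nondecreasing, and increases only when $\alpha_j\cdot Y=0$. Moreover $\int_0^t\nabla\phi(S)\cdot dS=a_0\cdot B_t$.*

*Proof.* Let $\iota(x)$ be the frame at a regular point $x$, and put $B_t=\int_0^t\iota(S)^{\mathsf T}dS$. This is a Brownian motion because $\iota^{\mathsf T}\iota$ is the identity. The last assertion follows from $\nabla\phi=\iota a_0$.

For $\omega\in C$, apply Itô's formula to mollifications of the convex Lipschitz function $\omega\cdot\rho$. In the limit,

$$\kappa^\omega_t=\omega\cdot(Y_t-Y_0-B_t)$$

is continuous and nondecreasing. It vanishes if $\omega$ is orthogonal to all roots, for then $\pm\omega\in C$. So $Y-Y_0-B=\sum_j\kappa^{\omega_j}\alpha_j$, where the $\omega_j$ form the basis dual to the simple roots in their span.

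Suppose $\alpha_j\cdot\rho(x)>\varepsilon$ and $\iota$ is a frame at $x$. Since $\rho(x)-\varepsilon\omega_j\in C$, the vector $v=\iota\omega_j$ is a subgradient of $\omega_j\cdot\rho$ both at $x$ and at $x-\varepsilon v$. For two such pairs, monotonicity of subgradients gives

$$(v-v')\cdot\big(x-x'-\varepsilon(v-v')\big)\ge0,$$

so $|v-v'|\le|x-x'|/\varepsilon$. The Laplacians of the mollifications of $\omega_j\cdot\rho$ are therefore locally bounded on $\{\alpha_j\cdot\rho>0\}$. By (2.3) and bounded convergence, $d\kappa^{\omega_j}=\omega_j\cdot b(Y)\,dt$ while $\alpha_j\cdot Y>0$. Take for $\ell^j$ the part of $\kappa^{\omega_j}$ carried by the remaining times. ∎

For $y,y'\in C$ write $y\preceq y'$ if $y'-y$ is a nonnegative combination of simple roots. This is equivalent to $y\in\operatorname{conv}(Wy')$; see [4]. For the permutation group it is majorization.

LEMMA 2. *Let $Y,Y'$ be two solutions of (3.1), with the properties stated there and the same path $B$. Then $|Y_t-Y'_t|$ is nonincreasing. If $Y_0\preceq Y'_0$, then $Y_t\preceq Y'_t$ for all $t$.*

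*Proof.* The difference $Y-Y'$ is continuous and locally of bounded variation. In $d|Y-Y'|^2$ the drift terms are nonpositive because $\log J$ is concave on $C$. The reflection terms are nonpositive because both paths stay in $C$. This proves the first statement.

For $y,y'\in C$ let $p$ be the point of $C$ nearest to $y-y'$. Then

$$y-y'=p-\sum_jc_j\alpha_j,\qquad c_j\ge0,\qquad c_j(\alpha_j\cdot p)=0,$$

and $y\preceq y'$ exactly when $p=0$. Put $y''=y-p=y'-\sum c_j\alpha_j$. If $c_j>0$ then $\alpha_j\cdot y''=\alpha_j\cdot y$. If $c_j=0$ then $\alpha_j\cdot y''\ge\alpha_j\cdot y'$, since distinct simple roots have nonpositive inner products. Hence $y''\in C$, and $y''$ is interior if $y$ and $y'$ are. From $y=y''+p$ we get

$$\alpha_j\cdot y=0\quad\Longrightarrow\quad\alpha_j\cdot p=0.\tag{3.2}$$

We claim that for interior $y,y'$,

$$p\cdot b(y)\le p\cdot b(y'')\le p\cdot b(y').\tag{3.3}$$

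The first inequality is concavity of $\log J$. For the second it suffices to show that, when $\alpha_j\cdot p=0$, the derivative of $p\cdot b$ in the direction $\alpha_j$ is nonnegative. At an interior point $x$ this derivative is

$$-\tfrac12\sum_{\alpha>0}m_\alpha\frac{(\alpha\cdot p)(\alpha\cdot\alpha_j)}{(\alpha\cdot x)^2}.$$

The term $\alpha=\alpha_j$ vanishes. Reflection in $\alpha_j$ permutes the other positive roots, preserves $m_\alpha$ and $\alpha\cdot p\ge0$, and reverses the sign of $\alpha\cdot\alpha_j$. In each pair the root with $\alpha\cdot\alpha_j>0$ has the larger value of $\alpha\cdot x$. So each pair contributes a nonnegative amount, and (3.3) follows.

As a function of $y-y'$, $\frac12|p|^2$ is continuously differentiable with gradient $p$. Along the two solutions, therefore,

$$d\,\tfrac12|p|^2=p\cdot\big(b(Y)-b(Y')\big)\,dt+\sum_j(p\cdot\alpha_j)\,(d\ell^j-d\ell'^j)\le0,$$

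by (3.2), (3.3) and $p\in C$. So $p$ remains zero if it starts at zero. ∎

In particular the solution is determined by its starting point and by $B$. We write $Y_t=\Psi_t(Y_0,B)$.

*Proof of Theorem 1.* Let $\mathcal M$ be the class of bounded Lipschitz symmetric functions whose restrictions to $C$ are nondecreasing for $\preceq$. For $F\in\mathcal M$ we have $P_tF(x)=EF(\Psi_t(\rho(x),B))$, so $P_tF\in\mathcal M$ by Lemma 2. For $t>0$ and regular $x$, (2.3) then gives $\nabla P_tF(x)=\iota(x)\omega$ with $\omega\in C$. By (2.2),

$$a\cdot\nabla P_tF(x)\le a_0\cdot\omega=\nabla\phi(x)\cdot\nabla P_tF(x),\qquad a\in A.\tag{3.4}$$

Fix $0=t_0<\dots<t_n=T$. Let $\mathbf r$ and $\mathbf r^*$ be the vectors of increments of $R$ and $R^*$ over this partition. Let $w$ be a bounded function on $\mathbb R^n$, nondecreasing in each variable, with bounded derivatives of the first three orders. We shall prove that

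$$E_Q[w(\mathbf r)F(S_T)]\le E_Q[w(\mathbf r^*)F(S_T)],\qquad F\in\mathcal M.\tag{3.5}$$

Let $K_j$ be the left side for the policy which uses $\xi$ until $t_j$ and follows the leader afterwards. Condition on the past at $t_j$, which fixes the increments $r_1,\dots,r_j$. Suppose that the next increment is $r$, that $S_{t_{j+1}}=x$, and that the leader is followed from then on. By Lemma 1 the conditional value is

$$g(r,x)=E\big[w(r_1,\dots,r_j,r,\beta_{j+2},\dots,\beta_n)\,F(\Psi_{T-t_{j+1}}(\rho(x),B))\big],$$

where the $\beta$'s are successive increments of $a_0\cdot B$. The essential point is that the $\beta$'s do not depend on $x$. Lemma 2 therefore shows that $g_r(r,\cdot)\in\mathcal M$ and that $g_{rr}$ is Lipschitz in $x$. Also $g_{rrr}$ is bounded.

Put $\varepsilon=t_{j+1}-t_j$. Let any policy $\eta$ be used on $[t_j,t_{j+1}]$, and let $\delta$ be the increment it records. Under $Q$, $\delta$ is normal with mean zero and variance $\varepsilon$. Taylor's formula and the Itô isometry give, conditionally on the past,

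$$\begin{aligned}E_Q\,g(\delta,S_{t_{j+1}})={}&P_\varepsilon[g(0,\cdot)](S_{t_j})+\tfrac12\varepsilon\,g_{rr}(0,S_{t_j})\\&+E_Q\int_{t_j}^{t_{j+1}}\eta_u\cdot\nabla P_{t_{j+1}-u}[g_r(0,\cdot)](S_u)\,du+O(\varepsilon^{3/2}).\end{aligned}$$

The first two terms do not involve $\eta$, and by (3.4) the third is largest for the leader policy. Thus $K_{j+1}\le K_j+c\,\varepsilon^{3/2}$. The constant depends only on $d$, $F$ and the bounds for the partial derivatives of $w$.

If the partition is refined, and $w$ is regarded as a function of the finer increments, these bounds do not change. Summing over $j$ and letting the mesh tend to zero proves (3.5).

Now take $F=L_T(\cdot-s_0)$. On $\Sigma$ it is the increasing limit of the functions

$$\min\Big\{k,\ \inf_{y'\in\Sigma}\big[F(y')+k|y-y'|\big]\Big\}.$$

The infimum is convex and $W$-invariant, hence nondecreasing for $\preceq$. These functions therefore define members of $\mathcal M$, and (3.5) holds for $F$. That is, $Ew(\mathbf r)\le Ew(\mathbf r^*)$ under the true law. By mollification this holds for all bounded continuous nondecreasing $w$.

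By Strassen's theorem [14], such an inequality implies that the two vectors can be coupled with $\mathbf r\le\mathbf r^*$ coordinatewise. Extend the coupling to the whole paths by their conditional distributions, and do this for the dyadic partition of $[0,k]$ with mesh $2^{-k}$. These couplings have fixed marginals, so they are tight. Under any limit point $R^*-R$ is nondecreasing. ∎

## 4. Corollaries to the dominance theorem.

The first corollary is immediate from the coupling. Its counterpart in [1] concerns first passage and requires nonnegative observations.

COROLLARY 1. *Under Assumptions 1 and 2, the leader policy stochastically minimizes the time at which $R$ first reaches a given continuous upper boundary, and stochastically maximizes the time at which it first reaches a lower one. It maximizes the probability of reaching the upper boundary first. It also stochastically minimizes the drawdown $\max_{u\le v\le T}(R_u-R_v)$.*

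The second corollary involves no prior.

COROLLARY 2. *Suppose Assumption 1 holds and the level sets of $\rho$ are the orbits of a compact orthogonal group $K$. Take $s_0=0$. For every $\theta$, every policy and every bounded nondecreasing $w$,*

$$\int_KE_{k\theta}\,w(R_T)\,dk\le E_\theta\,w(R_T^*).$$

*Hence the leader policy is uniformly best among invariant policies, and is maximin over every invariant parameter set.*

*Proof.* Apply Theorem 1 to the invariant distribution on $K\theta$. The law of $R^*$ is the same at all points of this orbit, because $\nabla\phi$ commutes with $K$. ∎

The third corollary returns to discrete time. Call a policy *discrete* if on each interval $[n,n+1)$ it makes a single choice, based on $X_1,\dots,X_n$. For coordinate vectors these are the policies of Brown's $m$-dimensional problem with independent normal observations of unit variance. Let $R^\circ$ be the total of the discrete leader policy.

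COROLLARY 3. *Suppose Assumptions 1 and 2 hold with $|a_0|=1$ and $s_0=0$, and that $E|\theta|<\infty$. For every discrete policy, every integer $N\ge1$ and every nondecreasing 1-Lipschitz $w$,*

$$Ew(R_N/\sqrt N)\le Ew(R^\circ_N/\sqrt N)+cN^{-1/4},$$

*where $c$ depends only on $d$ and on a bound for $E|\theta|$.*

*Proof.* By Theorem 1 it is enough to show that $E|R_N^*-R_N^\circ|\le cN^{1/4}$. The interval $[0,1]$ contributes a constant. For $1\le n\le t<n+1$ put $v=X_t-X_n$ and $\delta_t=\nabla\phi(X_t)-\nabla\phi(X_n)$.

Given $\theta$ and $v$, the vector $X_n$ is normal with covariance $n$ times the identity. The Hessian of a smooth convex function is bounded in norm by its Laplacian. So mollification and an integration by parts give $E|\delta_t|\le\sqrt{d/n}\,E|v|$. Hence $E|\delta_t|^2\le cn^{-1/2}$, and $\int_1^N\delta\cdot dZ$ has variance $O(N^{1/2})$.

Next, $0\le X_t\cdot\delta_t\le v\cdot\delta_t$, and $t\theta=X_t-Z_t$. Therefore

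$$E|\theta\cdot\delta_t|\le t^{-1}\big(2E|v|+(td\,E|\delta_t|^2)^{1/2}\big)\le cn^{-3/4}.$$

Integration over $t$ completes the proof. ∎

## 5. Statement and proof of the converse.

THEOREM 2. *Under Assumption 3 the following are equivalent.*

(a) *For each $T>0$ some policy maximizes $Ew(R_T)$ for all bounded nondecreasing $w$.*

(b) *Some policy dominates every other in the pathwise sense of Theorem 1.*

(c) *Assumptions 1 and 2 hold for some polar system.*

Theorem 1 shows that (c) implies (b), and (b) clearly implies (a). We assume (a) from now on. By truncation, the optimality extends to all nondecreasing $w$ for which the expectations are finite.

First, all vectors of $A$ have the same length. Compare the optimal total $R_T$ with the constant policy $a$, using the payoffs $r^+$ and $r-r^+$. As $T\to0$,

$$0\le ER_T^+-E(a\cdot X_T)^+\le ER_T-E(a\cdot X_T)=O(T).$$

Since $E(a\cdot X_T)^+=|a|\sqrt{T/2\pi}+O(T)$, the length $|a|$ is constant on $A$. We take it to be 1.

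For nonempty $I\subset A$ define the closed convex cone

$$\mathcal N_I=\{p:a\cdot p=\phi(p)\text{ for all }a\in I\},$$

and let $D_I$ be its linear span. Then $\mathcal N_I$ has interior points in $D_I$, and $D_I$ is orthogonal to all differences of points of $I$.

By Assumption 3, $L_t$ has a positive definite Hessian and grows faster than linearly. So $\nabla L_t$ is an analytic diffeomorphism of $\mathbb R^d$. Let $\xi(t,x)$ be a Borel choice of maximizer at $\nabla L_t(x)$; it is unique for almost all $x$. The posterior mean of $\theta$ is $\nabla L_t(X_t)/L_t(X_t)$. Taking $w(r)=r$, we see that the optimal policy for each horizon is $\xi(t,X_t)$, up to null sets.

We shall use the following remark.

(∗) *If $\nabla L_t(x)\in\mathcal N_a$, then any set of full measure contains a sequence tending to $(t,x)$ along which $\xi\to a$. The same is true with $t$ held fixed.*

Indeed, since $A$ consists of unit vectors, $a$ is the only maximizer at $\nabla L_t(x)+\varepsilon a$ for each $\varepsilon>0$.

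LEMMA 3. *For $0<t<T$ put $f_{t,T}=P_{T-t}(\phi\circ\nabla L_T)$.*

(i) *If $\nabla L_t(x)\in D_I$, then $\nabla f_{t,T}(x)\in D_I$.*

(ii) *If $\nabla L_T(x)\in\mathcal N_a$ and $r>0$, then $L_T(x+ra)=\max_{a'\in A}L_T(x+ra')$.*

*Proof.* Fix $T$ and a real $\lambda\ne0$. Define

$$V_0=L,\qquad V_{k+1}(t,\cdot)=\int_t^TP_{u-t}[\xi(u,\cdot)\cdot\nabla V_k(u,\cdot)]\,du,\qquad V=\sum_k\lambda^kV_k .$$

With $\xi$ held fixed, these functions are integrals over $\theta$ with respect to $G$. If $|g|\le e_\theta(u,\cdot)$, then

$$|P_{u-t}g|\le e_\theta(t,\cdot),\qquad|\nabla P_{u-t}g|\le\big(|\theta|+\sqrt{d/(u-t)}\big)\,e_\theta(t,\cdot).$$

By induction, for any $\gamma>0$ the contribution of $\theta$ to $|\nabla V_k|$ is at most

$$|\theta|\,e^{\gamma(T-t)}\big(|\theta|/\gamma+\sqrt{\pi d/\gamma}\big)^k\,e_\theta(t,x).$$

Take $\gamma$ to be a large multiple of $1+|\theta|$. The series for $V$ and $\nabla V$ then converge locally uniformly in $(\lambda,t,x)$, and their sums are continuous. The contribution of $\theta$ to each is at most $ce^{c|\theta|}e_\theta(t,x)$.

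The function $V$ solves $\partial_tV+\frac12\Delta V+\lambda\xi\cdot\nabla V=0$ with $V(T,\cdot)=L_T$. It lies locally in every parabolic Sobolev space $W^{1,2}_p$, $p<\infty$, so Itô's formula applies to it [10, Chap. 2]. Let $X'$ start from $x$ at time $t$ and be a Brownian motion with added drift $\lambda\eta$, where $\eta$ is adapted and $A$-valued. Then

$$EL_T(X'_T)=V(t,x)+\lambda E\int_t^T\big(\eta_u-\xi(u,X'_u)\big)\cdot\nabla V(u,X'_u)\,du.\tag{5.1}$$

To justify the expectations, apply the formula for each $\theta$ separately and then integrate, using $Ee_\theta(u,X'_u)\le e^{|\lambda||\theta|T}e_\theta(t,x)$.

For a policy $\eta$, Girsanov's theorem shows that $e^{-\lambda^2T/2}Ee^{\lambda R_T}$ is the left side of (5.1) with $(t,x)=(0,0)$. The payoff $e^{\lambda r}/\lambda$ is increasing, so $\xi$ is optimal for it. Letting $\eta$ be a maximizer at $\nabla V$, we conclude that

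$$\xi\cdot\nabla V=\phi(\nabla V)\quad\text{almost everywhere}.\tag{5.2}$$

By (∗) and continuity, for all $0<t<T$ and all $x$,

$$\nabla L_t(x)\in\mathcal N_a\quad\Longrightarrow\quad\nabla V(t,x)\in\mathcal N_a .\tag{5.3}$$

Suppose $\nabla L_t(x)\in\mathcal N_I$. Then $\nabla V(t,x)\in D_I$ for every $\lambda$, and hence

$$\nabla V_1(t,x)=\int_t^T\nabla f_{t,u}(x)\,du\in D_I.$$

Differentiation in $T$ gives $\nabla f_{t,T}(x)\in D_I$. Since $\nabla f_{t,T}\circ(\nabla L_t)^{-1}$ is analytic and $\mathcal N_I$ has interior in $D_I$, (i) follows.

For (ii) let $\lambda>0$. By (5.1) and (5.2), $V(t,x)$ is the maximum of

$$EL_T\Big(x+Z_T-Z_t+\lambda\int_t^T\eta_u\,du\Big)$$

over all Brownian motions $Z$ and adapted $A$-valued $\eta$, on any filtered probability space. So $V$ is convex in $x$. Put $t=T-r/\lambda$ and let $\lambda\to\infty$. Then

$$V(t,x)\to\bar V(x)=\max_{a\in A}L_T(x+ra).$$

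Take an $x$ at which $\bar V$ is differentiable and $a=\xi(T,x)$ is the unique maximizer. By convexity the gradients converge at $x$, so (5.3) gives $\nabla\bar V(x)\in\mathcal N_a$. If $a'$ attains $\bar V(x)$, then $\nabla\bar V(x)=\nabla L_T(x+ra')$, and

$$L_T(x+ra)\ge L_T(x+ra')+r\nabla\bar V(x)\cdot(a-a')\ge\bar V(x).$$

This proves (ii) for almost all $x$, and (∗) extends it to all $x$. ∎

The next lemma removes the prior from the problem.

LEMMA 4. *For every $c>0$, the map $\nabla P_c\phi$ takes each $D_I$ into itself.*

*Proof.* Let $G_k$ be $k^{d/2}$ times the law of $\sqrt k\,\theta$. Its function (2.1) is $L^k_t(x)=k^{d/2}L_{kt}(\sqrt k\,x)$, so Lemma 3(i) holds for $G_k$ by scaling.

Let $G_\infty$ be Lebesgue measure multiplied by the density of $G$ at the origin. For $t>0$, locally uniformly in $x$,

$$\int(1+|\theta|^2)\,e_\theta(t,x)\,d|G_k-G_\infty|\to0.$$

Indeed, on $|\theta|\le\varepsilon\sqrt k$ the densities converge boundedly, and outside this ball the Gaussian factor overcomes the total mass $k^{d/2}$.

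By the heat kernel bounds in the last proof, $\nabla L^k_t$ and $\nabla f^k_{t,T}$ converge locally uniformly to the corresponding functions for $G_\infty$. The inverses of $\nabla L_t^k$ converge by strict convexity. So Lemma 3(i) holds for $G_\infty$. Direct computation gives

$$L^\infty_t(x)=\text{const}\cdot t^{-d/2}e^{|x|^2/2t},\qquad f^\infty_{t,2t}=t^{-1}L^\infty_t\,P_{t/2}\phi .$$

Since $\nabla L_t^\infty(x)$ is a positive multiple of $x$, the lemma follows. ∎

LEMMA 5. *There is an isoparametric $M$ on whose leaves $\phi$ and all $P_c\phi$ are constant. The set $A$ is a union of leaves. The set $A_0=A\cap\Sigma$ is finite, spans $\Sigma$, and has support function $\phi$ on $\Sigma$. Finally,*

$$\bigcap_{a\in A_0}D_a=\Sigma.\tag{5.4}$$

*Proof.* Let $\mathcal P$ be the algebra of polynomials whose gradients take each $D_I$ into itself. At a point of $D_I$, the Hessian of such a polynomial preserves $D_I$. Therefore $f,g\in\mathcal P$ implies $\nabla f\cdot\nabla g\in\mathcal P$. The algebra is stable under dilations and contains $|x|^2$. By Lemma 4 it contains the homogeneous Taylor terms of the entire function $P_1\phi$.

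Call two points equivalent if all members of $\mathcal P$ agree at them. The function $P_c\phi(x)=\sqrt c\,P_1\phi(x/\sqrt c)$ is constant on equivalence classes. Letting $c\to0$, so is $\phi$.

Put $\Sigma(x)=\{\nabla f(x):f\in\mathcal P\}$, a linear space containing $x$. Let $n$ be its largest dimension, and let $U$ be the set where this dimension is attained. Then $U$ is a cone, and it is the complement of a proper algebraic set. For equivalent $x,x'$ the rule $\nabla f(x)\mapsto\nabla f(x')$ is an isometry of $\Sigma(x)$ onto $\Sigma(x')$. So $U$ is a union of classes.

Near a point of $U$ choose $f_1,\dots,f_n\in\mathcal P$ with independent gradients. Locally every member of $\mathcal P$ is a function of these. Thus the classes in $U$ are compact manifolds with normal spaces $\Sigma(x)$. Since the $\nabla f_i\cdot\nabla f_j$ are constant on classes, $(f_1,\dots,f_n)$ is locally a Riemannian submersion for a suitable metric on its range. In such a submersion, a geodesic orthogonal to one fiber remains orthogonal to the fibers and projects to a geodesic [12].

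For a fixed vector $v$, the relation $v\in\Sigma(x)$ is expressed on $U$ by the vanishing of minors, which are polynomials in $x$. So if it holds on a nonempty open part of the intersection of $U$ with an affine subspace, it holds on the whole intersection. This has two consequences:

$$x,x'\in U,\ \ x'\in\Sigma(x)\quad\Longrightarrow\quad x\in\Sigma(x'),\tag{5.5}$$

$$a\in A,\ \ x\in U\cap D_a\quad\Longrightarrow\quad a\in\Sigma(x)\subset D_a.\tag{5.6}$$

For (5.5), use $v=x'-x$ on the line through $x$ and $x'$. For (5.6), suppose first that $x\in U\cap\mathcal N_a$. On the class of $x$ we have $a\cdot x'\le\phi(x')=a\cdot x$, so $a$ is normal to that class at $x$. The relation then extends to $U\cap D_a$. The inclusion in (5.6) follows from the definition of $\mathcal P$.

Fix a nonzero $z_0\in U$ and put $\Sigma=\Sigma(z_0)$. Let $A_0$ denote, for the moment, the set of all maximizers at points of $\Sigma\cap U$. If $a$ is a maximizer at $y\in\Sigma\cap U$, then $z_0\in\Sigma(y)\subset D_a$ by (5.5) and (5.6). Hence $\Sigma\subset D_a$, and so $a\in\Sigma(y')$ for every $y'\in\Sigma\cap U$.

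In particular $A_0\subset\Sigma$. Its support function on $\Sigma$ is $\phi$, so its closed convex hull is the orthogonal projection of $\operatorname{conv}A$. Since $A$ spans $\mathbb R^d$, the set $A_0$ spans $\Sigma$. It follows that $\Sigma(y')=\Sigma$. As $z_0$ was arbitrary, we have shown that

$$x,x'\in U,\ \ x'\in\Sigma(x)\quad\Longrightarrow\quad\Sigma(x')=\Sigma(x).\tag{5.7}$$

Let $M$ be the component of $z_0$ in its class. For $z\in M$ define $\tau_z\nabla f(z_0)=\nabla f(z)$, so that $\tau_zz_0=z$. Fix $y\in\Sigma$. For neighboring points $z$, the lines $u\mapsto z+u\tau_z(y-z_0)$ project initially to the same geodesic. Each member of $\mathcal P$ therefore takes the same values on these lines for small $u$, and hence for all $u$. Taking $u=1$, we see that $\tau_zy$ is equivalent to $y$ for all $z\in M$.

Let $y\in\Sigma\cap U$. The derivative $\Lambda_y(z)$ of $z\mapsto\tau_zy$ takes values tangent to the class of $y$. By (5.7) these values are orthogonal to $\Sigma(z)$. By linearity this is so for all $y\in\Sigma$. Thus the normal fields $\tau_zy$ are parallel, with shape operators $-\Lambda_y$, and $\Lambda_{z_0}$ is the identity.

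For $y\in\Sigma\cap U$ choose $g\in\mathcal P$ with $\nabla g(y)=z_0$. Since $g\circ\tau_z=g$ on $\Sigma$, we have $\nabla g(\tau_zy)=\tau_zz_0=z$. So $\Lambda_y(z)$ is invertible. For arbitrary $y\in\Sigma$, the eigenvalues of $\Lambda_y(z)$ consequently lie in the finite set $\{\mu:y-\mu z_0\notin U\}$, and by continuity they are constant in $z$.

This proves that $M$ is isoparametric. Its leaves lie in classes, so $\phi$ and $P_c\phi$ are constant on them. Hence $A=\{x:|x|=\phi(x)=1\}$ is a union of leaves.

We next show that $A_0$ is finite. If $I$ is the set of maximizers at $y\in\Sigma\cap U$, then $I\subset\Sigma=\Sigma(y)\subset D_I$. As $D_I$ is orthogonal to differences of points of $I$, the set $I$ is a single point $a(y)$. Being unique, it depends continuously on $y\in\Sigma\cap U$.

Given $a\in A_0$, take $x\in U$ in the relative interior of $\mathcal N_a$, and write $x=\tau_zy'$ by (I). By (5.6) and (5.7), $a=\tau_za'$ for some $a'\in\Sigma$, and $\mathcal N_a$ contains a neighborhood of $x$ in $\tau_z\Sigma$. So $\mathcal N_{a'}\cap\Sigma$ has interior in $\Sigma$. Since $a\in W_0a'$, the same is true of $\mathcal N_a\cap\Sigma$.

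These interiors are disjoint for different $a\in A_0$, so $A_0$ is countable. The continuous function $a(y)$ is then constant on each of the finitely many components of $\Sigma\cap U$, and $A_0$ is finite. Any $a\in A\cap\Sigma$ has $\phi(a)=1$ and so lies in $A_0$. Thus $A_0=A\cap\Sigma$.

It remains to prove (5.4). We know that $\Sigma\subset D_a$ for $a\in A_0$. If $p\in\mathcal N_a$, then $p\cdot\tau_za$ is largest at $z=z_0$, so $D_a$ is orthogonal to the range of $\Lambda_a(z_0)$. The identity $\Lambda_{z_0}$ is a linear combination of the $\Lambda_a$, $a\in A_0$. Hence these ranges span $\Sigma^\perp$. ∎

The set $A$ may still consist of several leaves. The next lemma shows that they are related by reflections.

LEMMA 6. *Let $a,a'$ be the ends of an edge of the polytope $\operatorname{conv}A_0$, and let $\sigma$ be the reflection of $\Sigma$ which exchanges them. Then $\sigma$ preserves $J$ and $A_0$.*

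*Proof.* We may suppose $\sigma\notin W_0$. Let $\Pi$ be its mirror, and let $\zeta$ be the signed distance from $\Pi$. Since $[a,a']$ is an edge, $\Pi\subset D_{\{a,a'\}}$. By Lemma 4, the function $u(c,y)=P_c\phi(y)$ on $\Sigma$ has $\partial_\zeta u=0$ on $\Pi$. By (2.3), applied with $W=W_0$, it satisfies $\partial_cu=\frac12\Delta u+b\cdot\nabla u$ wherever $J\ne0$.

There is a nonempty open set of points $y_0\in\Pi$ at which $J\ne0$ and at which $a,a'$ are the only maximizers in $A_0$. They are then the only maximizers in $A$, since every maximizer is normal to the leaf through $y_0$ and so lies in $\Sigma$. Near such a point put

$$\chi=\log J-\log J\circ\sigma,\qquad\tilde u=u\circ\sigma,\qquad v=u-\tilde u .$$

Then $v(0,\cdot)=0$ near $y_0$, and

$$\partial_cv=\tfrac12\Delta v+b\cdot\nabla v+\tfrac12\nabla\chi\cdot\nabla\tilde u.\tag{5.8}$$

The function $v$ is odd in $\zeta$ and has zero normal derivative on $\Pi$. So for $c>0$ it vanishes there to third order, and $v1_{\{\zeta>0\}}$ is twice continuously differentiable.

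Suppose $\chi$ is not identically zero. After moving $y_0$ slightly in $\Pi$, we may write $\chi=\zeta^l\psi$ with $l\ge1$, $\psi$ analytic and $\psi(y_0)\ne0$. Let $Y$ be Brownian motion in $\Sigma$ with drift $b$, started at $y_0$, and let $\nu$ be its exit time from a small ball. Itô's formula, applied to $(v1_{\{\zeta>0\}})(c-t,Y_t)$, gives for some $k>0$

$$E\int_0^{c\wedge\nu}1_{\{\zeta(Y_t)>0\}}\,\nabla\chi(Y_t)\cdot\nabla\tilde u(c-t,Y_t)\,dt=O(e^{-k/c}),\qquad c\to0.\tag{5.9}$$

We rescale time by $c$ and space by $\sqrt c$. The rescaled stopped process tends to Brownian motion, with convergence of all moments. Also $|\nabla\tilde u|\le1$, and

$$\nabla\chi=l\psi(y_0)\zeta^{l-1}\nabla\zeta+O(|y-y_0|^l).$$

Finally, $\nabla u(c,y)=E\nabla\phi(y+Z_c)$, and a maximizer at $y_0+\sqrt c\,x$ tends to $a$ or $a'$ according to the sign of $(a-a')\cdot x$. With $\Phi$ the standard normal distribution function, this gives

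$$\partial_\zeta\tilde u\big(c(1-q),\,y_0+\sqrt c\,y\big)\to\tfrac12|a-a'|\,\Big[2\Phi\big(\zeta(y)/\sqrt{1-q}\big)-1\Big].$$

Divide (5.9) by $c^{(l+1)/2}$ and let $c\to0$. For a real Brownian motion $\beta$ we obtain

$$\psi(y_0)\int_0^1E\Big[1_{\{\beta_q>0\}}\,\beta_q^{\,l-1}\big(2\Phi(\beta_q/\sqrt{1-q})-1\big)\Big]dq=0.$$

The integral is positive, which is a contradiction. So $\chi=0$ near $y_0$. Since $J^2$ is a polynomial, $J\circ\sigma=J$ everywhere.

Equation (5.8) is now homogeneous, and $v$ is analytic for $c>0$. If $\zeta^l$, $l\ge3$, were the lowest power in its expansion about $\Pi$, then the term in $\zeta^{l-2}$ of $\Delta v$ could not be cancelled. So $v=0$. Letting $c\to0$ gives $\phi\circ\sigma=\phi$ on $\Sigma$, and hence $\sigma A_0=A_0$. ∎

*Completion of the proof of Theorem 2.* Let $W$ be generated by $W_0$ and the reflections of Lemma 6. It preserves $J$. It is finite, because it permutes the finite spanning set $A_0$. It is transitive on $A_0$, because the edge graph of a polytope is connected. Thus we have a polar system for which Assumption 1 holds.

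For Assumption 2 it suffices to consider $t=1$. Define $s_0$ by $\nabla L_1(-s_0)=0$. Put $F=L_1(\cdot-s_0)$, and let $H$ be the Hessian of $L_1$. If the maximizers at $\nabla L_1(x)$ are exactly $e$ and $e'$, possibly equal, then

$$\nabla f_{1,1+\varepsilon}(x)\to\tfrac12H(x)(e+e'),\qquad\varepsilon\to0.\tag{5.10}$$

Indeed, the left side is the expectation of $\nabla^2L_{1+\varepsilon}\,\nabla\phi(\nabla L_{1+\varepsilon})$ at $x+Z_\varepsilon$. The argument of $\nabla\phi$ is $\nabla L_1(x)+H(x)Z_\varepsilon$ plus a term of order $\varepsilon$. So $e$ and $e'$, if distinct, are each selected with limiting probability $\frac12$.

Let $\Gamma=(\nabla L_1)^{-1}\Sigma$, a closed connected analytic manifold. By Lemma 3(i) and (5.4), $\nabla f_{1,T}\in\Sigma$ on $\Gamma$. Each $a\in A_0$ is the only maximizer on some open part of $\Sigma$. By (5.10), $Ha\in\Sigma$ on an open part of $\Gamma$, and hence on all of $\Gamma$.

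Since $A_0$ spans $\Sigma$, we get $H\Sigma=\Sigma$ on $\Gamma$. The tangent space $H^{-1}\Sigma$ of $\Gamma$ is therefore always $\Sigma$, and so $\Gamma=\Sigma-s_0$. Any $z\in M$ may serve as the base point $z_0$ in this argument. Hence $\nabla F$ takes each $\tau_z\Sigma$ into itself, and by (II) $F$ is constant on leaves. In particular it is $W_0$-invariant on $\Sigma$.

Now let $a,a',\sigma,\Pi$ be as in Lemma 6, with $\sigma\notin W_0$, and put $\Gamma'=(\nabla L_1)^{-1}\Pi$. By Lemma 3(i), $(a-a')\cdot\nabla f_{1,T}=0$ on $\Gamma'$.

Take a point of $\Pi$ lying on no other mirror of $W$. There $J\ne0$, so the maximizers lie in $A_0$. They form one orbit $\{e,\sigma e\}$ of the stabilizer $\{1,\sigma\}$, and they are the same at nearby points of $\Pi$. By (5.10) and analyticity,

$$(a-a')\cdot H(e+\sigma e)=0\quad\text{on all of }\Gamma'.$$

The vectors $\frac12(e+\sigma e)$ obtained in this way have support function $\phi$ on $\Pi$, so they span $\Pi$. Hence $H\Pi=\Pi$ on $\Gamma'$, and as before $\Gamma'=\Pi-s_0$.

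It follows that $\nabla F(y)\in\mathcal N_{\{a,a'\}}$ for all $y$ in a nonempty open part of $\Pi$. For these $y$ and all $r>0$, Lemma 3(ii) gives

$$F(y+ra)=F(y+ra')=F(\sigma(y+ra)).$$

The points $y+ra$ fill an open subset of $\Sigma$, so $F\circ\sigma=F$ on $\Sigma$ by analyticity. Thus $F$ is constant on leaves and $W$-invariant on $\Sigma$, which means that it is symmetric. This establishes Assumption 2 and proves the theorem. ∎

We close with three special cases. In each, Assumption 3 is in force.

*Case 1. $A$ is finite.* The leaves in $A$ are then points, so $\Lambda_a=0$ for all $a\in A_0$, and $M$ is a point. Hence (a) holds if and only if $A$ is an orbit of a finite reflection group which preserves an exponential tilt of $G$.

A transitive symmetry group is not enough. The four vectors $(\pm1,\pm2,\pm3)$ with an even number of minus signs form an orbit of a group of rotations. They span a tetrahedron with scalene faces, which has no mirror. So for this set no prior satisfying Assumption 3 has property (a), not even the standard normal one.

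*Case 2. $A$ is the set of coordinate vectors.* The edge reflections are the transpositions. So (a) holds if and only if $e^{-s_0\cdot\theta}dG(\theta)$ is exchangeable for some $s_0$. Brown's symmetry assumption is thus necessary for this process, apart from head starts $s_0$ given to the competing sums.

*Case 3. $A$ is the unit sphere.* Since $\rho$ is positively homogeneous, its level sets must all be spheres. So (a) holds if and only if some exponential tilt of $G$ is spherically symmetric. The optimal policy is then $\xi_t=(X_t+s_0)/|X_t+s_0|$.
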